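# THE WORST-CASE AND GENERIC RATES OF A GLOBAL METHOD FOR CONVEX MAXIMIZATION AND CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Enkhbat's level-surface method for maximizing a convex function was shown to converge for strongly convex functions on compact subsets of $\mathbb R^n$. We determine its speed, counted in auxiliary problems solved. For a continuous convex function on a normed space, and any set on which it attains its maximum, the method with exact steps converges superlinearly. We give an error bound that is best possible at each step. An infinite increasing sequence is the sequence of values of such a run if and only if the ratios of its consecutive increments are summable. For a strongly convex, possibly nonsmooth, function on $\mathbb R^n$ and almost every translate of a compact set, the errors of exact runs satisfy $e_{k+1}=o(e_k^2)$. If in addition the Hessian is locally Lipschitz, then $e_{k+1}=O(e_k^4)$, and the exponent is sharp. The results are applied to linear control systems with a convex terminal functional.

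**Keywords and phrases.** Global optimization, convex maximization, optimality condition, rate of convergence, optimal control.

2020 Mathematics Subject Classification. Primary 90C26; Secondary 65K05, 49M05.

**1. Introduction.** In the papers [5, 6], Enkhbat turned Strekalovsky's global optimality condition into an algorithm for maximizing a convex function $f$ on a set $D$. Each step solves an auxiliary problem on the current level surface of $f$. The main result of [6], Theorem 4.2 there, says that the errors $e_k=\max_D f-f(x^k)$ tend to zero if $f$ is strongly convex on $\mathbb R^n$ and $D$ is compact. It gives no rate. We weaken these hypotheses and find the exact worst-case rate. We also show that under the original hypotheses the typical rate is much higher. Our rates count steps. The cost of one auxiliary problem, which is itself a global problem, is not estimated.

In Section 2, we recall the optimality condition and earlier work. In Sections 3 and 4, we prove convergence and error estimates in normed spaces, allowing inexact steps. In Section 5, we show that the estimates for exact steps cannot be improved, even for strongly convex functions of two variables. In Section 6, we prove that for strongly convex $f$ and almost every translate of a compact set the convergence is faster than quadratic. It is of order at least four if $f''$ is locally Lipschitz. Section 7 treats the optimal control problem of [6].

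**2. Global optimality condition.** Let $X$ be a real normed space, $f:X\to\mathbb R$ a continuous convex function, and $D\subset X$ a nonempty set with $f^*=\sup_D f<\infty$. Our problem is

$$f(x)\to\max,\quad x\in D. \tag{2.1}$$

The subdifferential $\partial f(y)\subset X^*$ is nonempty at every $y$. A *triple* for $z\in D$ is any $(y,v,x)$ with $f(y)=f(z)$, $v\in\partial f(y)$ and $x\in D$. The auxiliary problem is to find

$$\Theta(z)=\sup\{\langle v,x-y\rangle : (y,v,x)\text{ is a triple for }z\}. \tag{2.2}$$

Every triple satisfies

$$f(x)-f(z)\ge\langle v,x-y\rangle . \tag{2.3}$$

Since $x=y=z$ is allowed, $0\le\Theta(z)\le f^*-f(z)$.

The optimality condition $\Theta(z)=0$ is due to Strekalovsky [12]. Convergent search schemes built on it are studied in [5, 6, 7, 13, 14]. Our qualitative statement, Theorem 4.2(a), is of the same kind. We know of no earlier rate for the algorithm of [6].

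The closest quantitative results concern the Newton–Dinkelbach method for a scalar concave equation. Its basic one-step inequality is in Radzik [11] (see also [3, Lemma 3.1]), and inexact steps are analyzed in [1]. Minimax rates for the scalar equation, including a count of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ in the least smooth case, were obtained recently in [15]. Our upper bound adapts the Newton–Dinkelbach inequality to a segment in $X$.

Sections 5 and 6 do not follow from the scalar theory. Problem (2.2) searches the whole level surface, and inequality (2.3) may be strict, so a step can gain more than a Newton step. A lower bound has to suppress this gain, and the generic rate comes from it.

We use the optimality condition in the following quantitative form.

**THEOREM 2.1** (cf. [12]). *Let $z,x\in D$ and $\bar y\in X$ satisfy $f(\bar y)<f(z)<f(x)$, and let $w\in\partial f(x)$. Then*

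$$\Theta(z)\ge\frac{(f(z)-f(\bar y))(f(x)-f(z))}{\langle w,x-\bar y\rangle}>0 . \tag{2.4}$$

*Hence a point $z\in D$ that does not minimize $f$ on $X$ solves (2.1) if and only if $\Theta(z)=0$.*

**PROOF.** Choose $s\in(0,1)$ such that $y=x-s(x-\bar y)$ has $f(y)=f(z)$, and take $v\in\partial f(y)$. Then $f(z)-f(\bar y)\le(1-s)\langle v,x-\bar y\rangle$. Therefore

$$\Theta(z)\ge\langle v,x-y\rangle=s\langle v,x-\bar y\rangle\ge s\,(f(z)-f(\bar y)).$$

Also $0<f(x)-f(z)\le s\langle w,x-\bar y\rangle$. Eliminating $s$ gives (2.4). $\square$

**3. Construction of a method.** By (2.3), a triple with a positive value in (2.2) supplies a better feasible point. The method repeats this move. Its speed is governed by one constant.

**DEFINITION 3.1.** For a starting point $x^0\in D$ that does not solve (2.1), put

$$\Lambda=\sup_{c<f^*}\ \inf\{\langle w,x-y\rangle : x\in D,\ f(x)>c,\ w\in\partial f(x),\ y\in X,\ f(y)\le f(x^0)\}. \tag{3.1}$$

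If (2.1) has a solution $x^*$, then

$$\Lambda\le\langle w,x^*-x^0\rangle<\infty\quad\text{for every }w\in\partial f(x^*). \tag{3.2}$$

Whether or not a solution exists, $\Lambda\le L\operatorname{diam}D$ when the subgradients of $f$ on $D$ have norm at most $L$.

**THEOREM 3.2.** *Let $k\ge0$, and let $x^0,\dots,x^k\in D$ satisfy $f(x^0)<\dots<f(x^k)<f^*$. Then*

$$\bigl(f^*-f(x^k)\bigr)\prod_{j=1}^k\Bigl(1+\frac{f(x^j)-f(x^{j-1})}{\Theta(x^j)}\Bigr)\le\Lambda . \tag{3.3}$$

**PROOF.** Fix $c\in(f(x^k),f^*)$ and take $x,w,y$ as in (3.1). Let $s_j$ be the least number in $[0,1]$ for which $y_j=x-s_j(x-y)$ satisfies $f(y_j)=f(x^j)$. By continuity these numbers exist and $1\ge s_0>\dots>s_k>0$.

For $j\ge1$ take $v_j\in\partial f(y_j)$ and put $A_j=\langle v_j,x-y\rangle$. Then

$$0<f(x^j)-f(x^{j-1})\le\langle v_j,y_j-y_{j-1}\rangle=A_j(s_{j-1}-s_j),$$

and

$$0<A_js_j=\langle v_j,x-y_j\rangle\le\Theta(x^j).$$

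Dividing, we see that the $j$th factor of the product in (3.3) is at most $s_{j-1}/s_j$. So the product is at most $1/s_k$. On the other hand,

$$c-f(x^k)\le f(x)-f(y_k)\le s_k\langle w,x-y\rangle .$$

Multiply the two estimates, take the infimum over $x,w,y$, and let $c\uparrow f^*$. $\square$

**4. Convergence of the algorithm**

**ALGORITHM 4.1**

**STEP 1.** Take $x^0\in D$ that does not minimize $f$ on $X$. Put $k=0$.

**STEP 2.** If $\Theta(x^k)=0$, stop.

**STEP 3.** For some $\eta_k\in(0,1]$, find a triple $(y^k,v^k,x^{k+1})$ for $x^k$ with
$$\langle v^k,x^{k+1}-y^k\rangle\ge\eta_k\Theta(x^k).$$

**STEP 4.** Increase $k$ by one and return to Step 2.

A run is *exact* if $\eta_k=1$ for all $k$. This requires the supremum (2.2) to be attained. It is attained when $f$ is strongly convex on $\mathbb R^n$ and $D$ is compact, because the triples then form a compact set. In that case the exact runs are the runs of [6, Algorithm 4.1].

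Let $K$ be the index at which the run stops, with $K=\infty$ if it does not stop. We disregard the trivial case $K=0$. Put

$$e_k=f^*-f(x^k),\qquad d_k=f(x^{k+1})-f(x^k).$$

By (2.3),

$$e_k\ge d_k\ge\eta_k\Theta(x^k)>0\qquad(0\le k<K). \tag{4.1}$$

**THEOREM 4.2.** *Let $f$ be a continuous convex function on a normed space, bounded above on $D$. Every run of Algorithm 4.1 has the following properties.*

(a) *If $K<\infty$, then $x^K$ solves (2.1). If $K=\infty$ and $\sum\eta_k=\infty$, then $f(x^k)\to f^*$, and every limit point of $\{x^k\}$ in $D$ solves (2.1).*

(b) *For $0\le k<K$,*
$$d_0\prod_{j=1}^k\Bigl(\eta_j+\frac{d_j}{d_{j-1}}\Bigr)\le\Lambda . \tag{4.2}$$

(c) *For every integer $k$ with $1\le k\le K$,*
$$e_k^{1/k}+(d_0\,\eta_1\cdots\eta_{k-1})^{1/k}\le\Lambda^{1/k}. \tag{4.3}$$
*In particular, if the run is exact and $\kappa=\Lambda/d_0$ is finite, then*
$$e_k\le d_0\bigl(\kappa^{1/k}-1\bigr)^k\le\Lambda\Bigl(\frac{\ln\kappa}{k}\Bigr)^k. \tag{4.4}$$

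(d) *If $K=\infty$, $\Lambda<\infty$ and $\sum(1-\eta_k)<\infty$, then $\sum e_{k+1}/e_k<\infty$.*

**PROOF.** (a) The first claim is Theorem 2.1. For the second, suppose that $\lim f(x^k)<f(x)$ for some $x\in D$. Choose $\bar y$ with $f(\bar y)<f(x^0)$. By (2.4), $\inf_k\Theta(x^k)>0$. Then (4.1) gives $\sum d_k=\infty$, contrary to $f^*<\infty$. The claim about limit points follows by continuity.

(b) By (4.1), $\Theta(x^j)\le d_j/\eta_j$. So Theorem 3.2 yields

$$e_k\prod_{j=1}^k\Bigl(1+\eta_j\frac{d_{j-1}}{d_j}\Bigr)\le\Lambda\qquad(0\le k<K). \tag{4.5}$$

Now use $e_k\ge d_k=d_0\prod_{j=1}^k d_j/d_{j-1}$.

(c) Inequality (4.5) with $k-1$ in place of $k$ reads

$$(e_k+d_{k-1})\prod_{j=1}^{k-1}\Bigl(1+\eta_j\frac{d_{j-1}}{d_j}\Bigr)\le\Lambda .$$

The left side is a product of $k$ sums $\alpha_j+\beta_j$, with $\prod\alpha_j=e_k$ and $\prod\beta_j=d_0\eta_1\cdots\eta_{k-1}$. Apply the arithmetic–geometric mean inequality to the numbers $\alpha_j/(\alpha_j+\beta_j)$, then to the numbers $\beta_j/(\alpha_j+\beta_j)$, and add. This gives

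$$\Bigl(\prod\alpha_j\Bigr)^{1/k}+\Bigl(\prod\beta_j\Bigr)^{1/k}\le\prod(\alpha_j+\beta_j)^{1/k},$$

which proves (4.3). For (4.4), note that $d_0(\kappa^{1/k}-1)^k=\Lambda(1-\kappa^{-1/k})^k$ and $1-\kappa^{-1/k}\le(\ln\kappa)/k$.

(d) Put $r_j=d_j/d_{j-1}$. We have $\eta_j+r_j\ge\eta_j(1+r_j)$ and $\prod\eta_j>0$. Hence (4.2) implies $\sum r_j<\infty$. By (a), $e_k=\sum_{j\ge k}d_j$. For large $k$ we therefore have $e_{k+1}\le2d_{k+1}$, and so $e_{k+1}/e_k\le2r_{k+1}$. $\square$

For a fixed relative accuracy $\eta_k=\eta$ and $\Lambda<\infty$, estimate (4.3) gives $\limsup e_k^{1/k}\le1-\eta$. This asymptotic factor does not depend on the problem.

**5. Exactness of the estimates.** We now show that, apart from the case of equality, (4.2) is the only restriction on the values of an exact run. The idea of prescribing a whole convergence curve is familiar from [9], where it is carried out for a method of linear algebra.

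**THEOREM 5.1.** *Let $c_0<c_1<\cdots$ be a sequence that either ends with $c_K$, $K\ge1$, or is infinite, in which case $K=\infty$. Put $d_j=c_{j+1}-c_j$ and assume that*

$$P=d_0\prod_{1\le j<K}\Bigl(1+\frac{d_j}{d_{j-1}}\Bigr)<\infty .$$

*For every $P'>P$ there are a strongly convex function $f$ on $\mathbb R^2$, a compact convex set $D$, and a starting point $x^0$ with $\Lambda\le P'$, such that every exact run has stopping index $K$ and satisfies $f(x^k)=c_k$ for all $k$. If $K<\infty$, then $D$ is a polytope.*

**PROOF.** The function will have one piece for each vertex of $D$, and each level $c_k$ will expose at most one new piece. We write points of the plane as $(t,p)$.

If $K=\infty$, then $d_j/d_{j-1}\to0$, and we let $c_K$ denote the finite limit of $c_j$. Put $e_j=c_K-c_j$ and $m_j=\min\{d_{j-1},d_j\}$. If $K=\infty$, then $e_j/d_j\to1$ and $e_{j+1}/e_j\to0$. So in both cases there is a constant $B$ with

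$$\sum_{j\le i<K}e_i\le Bm_j\qquad(1\le j<K). \tag{5.1}$$

*The vertices.* Let $\tau\in(0,1)$ and $M>0$. Put $p_K=b_K=0$ and $z^K=0$. For $1\le j<K$ define

$$p_j=M\tau^j\sqrt{e_j},\qquad b_j=\sum_{j\le i<K}\frac{3e_i}{p_i},\qquad z^j=\sum_{j\le i<K}(p_i-p_{i+1})\,(-b_i,1).$$

The series converge, and $p_{j+1}\le\tau p_j$. We take $M=M(\tau)$ so large that $b_1<1$. Then $z^j=(t_j,p_j)$ with $|t_j|\le p_j$.

Let $s_j(t,p)=t+b_j|p|$ and $\sigma_j=s_j(z^j)$. We have

$$s_j(z^i)-s_j(z^{i+1})=(p_i-p_{i+1})(b_j-b_i).$$

Since the $b_j$ decrease, $s_j(z^i)\le\sigma_j$ for all $i\ge j$. Taking $i=j$ gives
$$\sigma_j-\sigma_{j+1}=(b_j-b_{j+1})p_{j+1}\in[0,3\tau e_j].$$
We sum these relations and use (5.1). Together with $(b_j-b_{j+1})p_j=3e_j$, this gives, for $1\le j<K$,

$$0\le\sigma_j\le3\tau Bm_j,\qquad s_i(z^j)\le\sigma_j-3e_j\quad(i>j). \tag{5.2}$$

*The function.* Fix $\varepsilon\in(0,1/2)$ and put $\theta=(1+\varepsilon)/(1-2\varepsilon)$. Define

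$$a_1=1,\qquad a_{j+1}=a_j\Bigl(1+\theta\frac{d_j}{d_{j-1}}\Bigr)\quad(1\le j<K).$$

By Bernoulli's inequality, the last term or the limit of this sequence satisfies $a_K\le(P/d_0)^\theta$. The function

$$q(t,p)=(|t|+|p|)^2+p^2$$

is the maximum of two positive definite quadratic forms, so it is strongly convex. For $\mu>0$ set

$$\delta_j=a_j\sigma_j+\mu q(z^j),\qquad \ell_j=c_j-\delta_j+a_js_j,\qquad f=\sup_j\ell_j+\mu q ,$$

where $j$ runs over the integers with $1\le j\le K$. The coefficients are bounded, so $f$ is finite and strongly convex. If $K<\infty$, then $\delta_K=0$.

We have $q(z^j)\le5M^2e_j\le5M^2Bm_j$. By (5.2), we can choose first $\tau$ and then $\mu$ so small that

$$0\le\delta_j\le\varepsilon m_j\quad(1\le j<K),\qquad \mu(1+\varepsilon)^2d_0<\varepsilon. \tag{5.3}$$

We claim that $f(z^j)=c_j$ for $1\le j\le K$. For $j=K$, we have $f(0)=\sup_i(c_i-\delta_i)=c_K$. For $j<K$,
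$$\ell_j(z^j)=c_j-\mu q(z^j)\ge c_j-\varepsilon m_j .$$
If $i<j$, then $s_i(z^j)\le\sigma_i$, so $\ell_i(z^j)\le c_i\le c_j-m_j$. If $i>j$, then $\sigma_j\le\delta_j\le e_j$ and (5.2) give $s_i(z^j)\le-2e_j$. Since $a_i\ge1$, we get $\ell_i(z^j)\le c_K-2e_j\le c_j-m_j$. This proves the claim.

*The exposed pieces.* For $1\le j<K$ and every $y\in\mathbb R^2$,

$$\ell_{j+1}(y)\ge\ell_j(y)\quad\Longrightarrow\quad\ell_j(y)\ge c_{j-1}+\varepsilon d_{j-1}. \tag{5.4}$$

Indeed, $s_{j+1}\le s_j$, so the hypothesis and (5.3) give $(a_{j+1}-a_j)s_j(y)\ge-(1+\varepsilon)d_j$. This means that $a_js_j(y)\ge-(1-2\varepsilon)d_{j-1}$. Adding $c_j-\delta_j\ge c_j-\varepsilon d_{j-1}$ proves (5.4).

Let $0\le k<K$. On the open set $\{f<c_k+\varepsilon d_k\}$, implication (5.4) forces $\ell_{j+1}<\ell_j$ for all $j\ge k+1$. Consequently,

$$f=\max_{j\le k+1}\ell_j+\mu q\quad\text{in a neighborhood of }\{f=c_k\}. \tag{5.5}$$

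*The starting point.* At $\bar y=(-(1+\varepsilon)d_0,0)$ we have $\ell_1(\bar y)\le c_0-\varepsilon d_0$. By (5.4) and induction, the numbers $\ell_j(\bar y)$ decrease. So $f(\bar y)<c_0$ by (5.3). Hence there is a point $z^0=(-r,0)$ with $0<r<(1+\varepsilon)d_0$ and $f(z^0)=c_0$, and it does not minimize $f$. Put

$$x^0=z^0,\qquad D=\operatorname{conv}\{z^j:0\le j\le K\}.$$

The set $D$ is compact and lies in the half-plane $p\ge0$. The maximum of $f$ on $D$ is $c_K=f(0)$. Since $f(t,p)\ge c_K+a_Kt$, we have $(a_K,0)\in\partial f(0)$. Thus (3.2) gives

$$\Lambda\le a_Kr\le(1+\varepsilon)\,d_0\,(P/d_0)^\theta .$$

This is at most $P'$ if $\varepsilon$ was chosen small enough.

*The run.* Suppose that $x^k=z^k$ with $k<K$, and let $(y,v,x)$ be a maximizing triple. Write $x$ as a finite convex combination of the $z^j$. For each $z^j$ of positive weight, $(y,v,z^j)$ is also a maximizing triple. Since $\Theta(z^k)>0$, inequality (2.3) gives $j\ge k+1$. It remains to exclude $j>k+1$.

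Let $y=(t,p)$, and let $\operatorname{Sgn}$ denote the subdifferential of the absolute value. By (5.5), $v$ is a convex combination of subgradients of active pieces $\ell_i$ with $i\le k+1$, plus an element of $\mu\,\partial q(y)$. Here

$$\partial\ell_i(y)=a_i(1,\,b_i\operatorname{Sgn}p),\qquad \partial q(y)=2(|t|+|p|)(\operatorname{Sgn}t\times\operatorname{Sgn}p)+(0,2p).$$

In this representation replace $p$ by $|p|$, and each element of $\operatorname{Sgn}p$ by $1$. We obtain a point $y'=(t,|p|)$ on the same level surface and a vector $v'\in\partial f(y')$. They satisfy $v'_1=v_1$, $v'_2\ge v_2$ and $\langle v',y'\rangle=\langle v,y\rangle$. Since $p_j\ge0$, the triple $(y',v',z^j)$ is maximizing as well. Moreover,

$$v'=\sum_{i\le k+1}\lambda_i(1,b_i)+\mu u,\qquad\lambda_i\ge0,\quad u_2\ge|u_1|,$$

and $u_2>0$ because $y\ne0$. For $k+1\le l<K$ it follows that

$$\langle v',z^l-z^{l+1}\rangle=(p_l-p_{l+1})\Bigl(\sum_{i\le k+1}\lambda_i(b_i-b_l)+\mu(u_2-b_lu_1)\Bigr)>0 .$$

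If $j>k+1$, summation gives $\langle v',z^{k+1}\rangle>\langle v',z^j\rangle$, which contradicts maximality. Hence $x^{k+1}=z^{k+1}$. If $K<\infty$, the run stops at the solution $z^K$. $\square$

**COROLLARY 5.2.** *The following statements hold for the class of all problems (2.1) with $\Lambda<\infty$. They also hold for any subclass that contains the problems with $f$ strongly convex on $\mathbb R^2$ and $D$ compact and convex.*

(a) *An infinite strictly increasing sequence with increments $d_k$ is the sequence of values of some exact run if and only if $\sum d_{k+1}/d_k<\infty$.*

(b) *For every $k\ge1$ and $\kappa>1$, the supremum of $e_k/d_0$ over exact runs with $\Lambda\le\kappa d_0$ equals $(\kappa^{1/k}-1)^k$.*

**PROOF.** Part (a) follows from (4.2) and Theorem 5.1. In (b), the upper bound is (4.4). For the lower bound, take $K=k+1$ and $d_j=r^j$ with $0<r<\kappa^{1/k}-1$. Then $P=(1+r)^k<\kappa$, and Theorem 5.1 gives a run with $d_0=1$, $\Lambda\le\kappa$ and $e_k=r^k$. $\square$

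For example, $d_k=1/(k!)^2$ occurs. So strong convexity and compactness guarantee no order of convergence greater than one.

**6. Generic rate of convergence.** In this section $D\subset\mathbb R^n$ is compact and $f:\mathbb R^n\to\mathbb R$ is strongly convex, that is, $f-\gamma\|\cdot\|^2$ is convex for some $\gamma>0$. These are the hypotheses of [6].

For $f=\|\cdot\|^2$, problem (2.2) asks us to maximize $2\langle y,x-y\rangle$ with $\|y\|$ fixed. One exact step therefore solves (2.1), whatever $D$ is. We show that this property of quadratic functions survives asymptotically for almost every translate of $D$, even if $f$ is nonsmooth.

We use Alexandrov's theorem [8, Section 6.4]: a finite convex function on $\mathbb R^n$ has, at almost every point, a second-order Taylor expansion with remainder $o(\|h\|^2)$. It was used to obtain generic quadratic growth in convex minimization in [4]. The relation between the Hessians of conjugate functions that appears below goes back to [2].

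**LEMMA 6.1.** *Let $N\subset\mathbb R^n$ be a null set. For almost every $a\in\mathbb R^n$, the function $f$ has a unique maximizer $x^*$ on $D+a$, and there are a vector $w\notin N$, a positive definite matrix $H$ and a number $\sigma>0$ such that*

$$f(x^*)-f(x)\ge\sigma\|x-x^*\|^2\quad(x\in D+a), \tag{6.1}$$

$$f(x^*+h)=f(x^*)+\langle w,h\rangle+\tfrac12\langle Hh,h\rangle+o(\|h\|^2), \tag{6.2}$$

$$v=w+Hh+o(\|h\|)\quad\text{uniformly in }v\in\partial f(x^*+h). \tag{6.3}$$

**PROOF.** The conjugate $G$ of $f$ is finite and convex. Enlarge $N$ so that $G$ has a second-order expansion at every point outside $N$. Let

$$F(a)=\max_{x\in D}f(x+a).$$

Then $F-\gamma\|\cdot\|^2$ is convex, so $\|F'(a)-F'(a')\|\ge2\gamma\|a-a'\|$ at points of differentiability. The set $\{a:F'(a)\in N\}$ is thus a Lipschitz image of a null set, and it is null. Fix a point $a$ at which $F$ has a second-order expansion and $w=F'(a)\notin N$. Almost every $a$ qualifies.

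There are $M,r>0$ such that, for $x\in D+a$ and $\|h\|\le r$,

$$f(x+h)\le F(a+h)\le F(a)+\langle w,h\rangle+M\|h\|^2. \tag{6.4}$$

For $v\in\partial f(x)$ this gives $\langle v-w,h\rangle-M\|h\|^2\le F(a)-f(x)$. The subgradients on $D+a$ are bounded. After enlarging $M$, we may therefore take $h=(v-w)/(2M)$, and we obtain

$$\|v-w\|^2\le4M\,(F(a)-f(x)).$$

In particular $\partial f(x^*)=\{w\}$ at any maximizer $x^*$. Strong convexity gives $\|v-w\|\ge2\gamma\|x-x^*\|$. This proves (6.1), with $\sigma=\gamma^2/M$, and also uniqueness.

Put $g(h)=f(x^*+h)-f(x^*)-\langle w,h\rangle$. By (6.4), $0\le g(h)\le M\|h\|^2$ near $0$. The conjugate of $g$ is

$$\hat g(u)=G(w+u)-G(w)-\langle u,x^*\rangle .$$

It vanishes at $0$ and satisfies $\hat g(u)\ge\|u\|^2/(4M)$ near $0$. Since $w\notin N$, it follows that
$$\hat g(u)=\tfrac12\langle H^{-1}u,u\rangle+o(\|u\|^2)$$
for some positive definite $H$.

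Now $g(h)=\max_u(\langle u,h\rangle-\hat g(u))$. The choice $u=Hh$ gives the lower estimate in (6.2). The maximum is attained at any $u\in\partial g(h)$. For small $h$ and $\|z\|=\|h\|$ we have $\langle u,z\rangle\le g(h+z)\le4M\|h\|^2$, so $\|u\|\le4M\|h\|$. Hence

$$g(h)=\langle u,h\rangle-\tfrac12\langle H^{-1}u,u\rangle+o(\|h\|^2)\le\tfrac12\langle Hh,h\rangle+o(\|h\|^2),$$

and (6.2) is proved.

Finally, let $u\in\partial g(h)$ and $\|z\|=\varepsilon\|h\|$, with $\varepsilon\in(0,1)$ fixed. The inequality $\langle u,z\rangle\le g(h+z)-g(h)$ and (6.2) give
$$\langle u-Hh,z\rangle\le\tfrac12\langle Hz,z\rangle+o(\|h\|^2).$$
So $\limsup_{h\to0}\|u-Hh\|/\|h\|\le\varepsilon\|H\|/2$. Letting $\varepsilon\to0$ gives (6.3). $\square$

**THEOREM 6.2.** *Let $f$ be strongly convex on $\mathbb R^n$ and let $D$ be compact. For almost every $a\in\mathbb R^n$, every exact run on $D+a$ either stops at the unique solution or converges to it with*

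$$e_{k+1}=o(e_k^2). \tag{6.5}$$

*If $f$ is twice differentiable and $f''$ is locally Hölder continuous with exponent $\alpha\in(0,1]$, then for the same $a$*

$$e_{k+1}=O\bigl(e_k^{2+2\alpha}\bigr). \tag{6.6}$$

**PROOF.** Take $a$ as in Lemma 6.1 with $N=\{0\}$, and consider an infinite exact run. By Theorem 4.2 and (6.1), $e_k\to0$ and $x^k\to x^*$. Shift the variable and the function so that $x^*=0$ and $f(0)=0$.

Write $e=e_k$ and $e'=e_{k+1}$. Let $(y,v,x)$ be the triple of step $k$, and put

$$h=x-y,\qquad\beta=f(x)-f(y)-\langle v,h\rangle\ge\gamma\|h\|^2 .$$

The value of this triple is $\langle v,h\rangle=e-e'-\beta$. A competing triple $(\tilde y,\tilde v,0)$ has the value $e-\tilde\beta$, where $\tilde\beta=\langle\tilde v,\tilde y\rangle-f(\tilde y)$. Since the step is exact,

$$e'+\beta\le\tilde\beta\quad\text{whenever }f(\tilde y)=-e\text{ and }\tilde v\in\partial f(\tilde y). \tag{6.7}$$

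Let $m=\langle w,H^{-1}w\rangle>0$. By (6.2) and continuity, there is $s=e/m+o(e)$ such that $\tilde y=-sH^{-1}w$ satisfies $f(\tilde y)=-e$. By (6.2) and (6.3),

$$\tilde\beta=\tfrac12\langle H\tilde y,\tilde y\rangle+o(e^2)=\frac{e^2}{2m}+o(e^2). \tag{6.8}$$

So $e'$ and $\beta$ are $O(e^2)$. By (6.1) and $\beta\ge\gamma\|h\|^2$, the vectors $x$, $h$ and $y$ are $O(e)$. Applying (6.2) and (6.3) at $x$ and $y$, we get

$$\beta=\tfrac12\langle Hh,h\rangle+o(e^2),\qquad\langle w,h\rangle=e+O(e^2). \tag{6.9}$$

The Cauchy–Schwarz inequality gives $\langle Hh,h\rangle\ge\langle w,h\rangle^2/m$. Hence $\beta\ge e^2/(2m)-o(e^2)$. The leading terms in (6.7) cancel, and (6.5) follows.

Now let $f''$ be locally Hölder continuous, so that $v=f'(y)$. The point $y$ maximizes $z\mapsto\langle f'(z),x-z\rangle$ on its level surface, and $v\ne0$. The Lagrange multiplier rule gives

$$f''(y)h=\lambda v,\qquad\lambda=O(e). \tag{6.10}$$

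Thus $f'(x)=(1+\lambda)v+O(e^{1+\alpha})$. By (6.1), $\|x\|^2=O(e')$, and so
$$\langle f'(x),x\rangle=f(x)+O(\|x\|^2)=O(e').$$
Put $R=e'+e^{1+\alpha}\sqrt{e'}$. We conclude that $\langle v,x\rangle=O(R)$, and therefore

$$f(y-x)=f(y)-\langle v,x\rangle+O(\|x\|^2)=-e+O(R).$$

Near the origin $f'$ is close to $w\ne0$. Moving along $w$, we find a new comparison point $\tilde y=y-x+O(R)$ with $f(\tilde y)=-e$.

Consider the function $b(\xi,\zeta)=f(\xi)-f(\zeta)-\langle f'(\zeta),\xi-\zeta\rangle$. For $\xi,\zeta=O(e)$ its partial gradients satisfy

$$b_\zeta=-f''(\zeta)(\xi-\zeta)=O(e),$$

$$b_\xi+b_\zeta=f'(\xi)-f'(\zeta)-f''(\zeta)(\xi-\zeta)=O(e^{1+\alpha}).$$

Pass from $(x,y)$ to $(0,y-x)$ by translating both arguments together, and then to $(0,\tilde y)$ by moving the second argument. By (6.7),

$$e'\le b(0,\tilde y)-b(x,y)=O(e^{1+\alpha}\|x\|)+O(eR)\le C\bigl(e\,e'+e^{1+\alpha}\sqrt{e'}\bigr).$$

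Once $Ce\le1/2$, this gives $\sqrt{e'}\le2Ce^{1+\alpha}$, which is (6.6). $\square$

More smoothness does not raise the order above four.

**THEOREM 6.3.** *Let $f(x)=\frac12\|x\|^2+\exp(x_2)$ on $\mathbb R^2$, and let $D$ be the unit disc. For almost every $a$ there is $c>0$ such that every exact step on $D+a$ with sufficiently small $e_k$ satisfies $e_{k+1}\ge ce_k^4$.*

**PROOF.** Apply Lemma 6.1 with $N$ equal to the union of the coordinate axes, so that $w_1w_2\ne0$. We keep the notation of the preceding proof, but return to the original coordinates. Relations (6.9) and (6.10) hold for every exact step with small $e$. Below, $c$ denotes various positive constants.

By (6.9), $\|h\|\ge ce$. By (6.10), $h$ is parallel to $f''(y)^{-1}v$, which tends to $H^{-1}w$ as $e\to0$. Since $H$ is diagonal and $w_2\ne0$, we have $|h_2|\ge ce$. Again by (6.10),

$$f'(x)=(1+\lambda)v+\bigl(0,\ \exp(y_2)\,(\exp(h_2)-1-h_2)\bigr).$$

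As $v_1\to w_1\ne0$, it follows that $|\det(v,f'(x))|\ge ce^2$.

The point $x$ maximizes $\langle v,\cdot\rangle$ on the disc $D+a$, so $v=\|v\|(x-a)$. Hence the smooth function $\det(z-a,f'(z))$ has absolute value at least $ce^2$ at $z=x$. It vanishes at $z=x^*$. Therefore $\|x-x^*\|\ge ce^2$, and (6.1) gives $e'\ge ce^4$. $\square$

**7. Nonconvex optimal control problem.** The control problem of [6] is

$$J(u)=\varphi(x(t_1))\to\max,\qquad \dot x=A(t)x+B(t)u+C(t),\quad x(t_0)=\xi, \tag{7.1}$$

over measurable controls with values in a nonempty compact set $U\subset\mathbb R^r$. The coefficients are piecewise continuous on $[t_0,t_1]$, and $\varphi:\mathbb R^n\to\mathbb R$ is convex.

The reachable set $D(\xi)$ at time $t_1$ is compact and convex [10, Chapter 2]. So (7.1) is problem (2.1) with $f=\varphi$ and $D=D(\xi)$. For a given $v$, a maximizer of $\langle v,\cdot\rangle$ on $D(\xi)$ is reached by any admissible control with

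$$u(t)\in\operatorname*{arg\,max}_{z\in U}\langle\psi(t),B(t)z\rangle,\qquad\dot\psi=-A(t)^T\psi,\quad\psi(t_1)=v .$$

Thus Algorithm 4.1 produces controls $u^k$ with terminal states $x^k$, and $e_k=\max J-J(u^k)$. For strongly convex differentiable $\varphi$, its exact version is [6, Algorithm 5.2], and [6, Theorem 5.3] states that $e_k\to0$.

**THEOREM 7.1.** (a) *For every convex $\varphi$ and every initial state $\xi$, Theorem 4.2 holds with $\Lambda<\infty$. In particular, exact runs satisfy (4.4).*

(b) *Let $\varphi$ be strongly convex. For almost every $\xi\in\mathbb R^n$, every exact run either stops at an optimal control, or its terminal states converge and $e_{k+1}=o(e_k^2)$. If $\varphi$ also has a locally Lipschitz Hessian, then $e_{k+1}=O(e_k^4)$.*

**PROOF.** Part (a) follows from the compactness of $D(\xi)$ and (3.2). For (b), let $\Phi$ be the fundamental matrix of the system, with $\Phi(t_0)=I$. Then $D(\xi)=D(0)+\Phi(t_1)\xi$. The matrix $\Phi(t_1)$ is invertible, so the exceptional translations in Theorem 6.2 correspond to a null set of initial states. $\square$

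**8. Conclusions.** We have strengthened the convergence theorem of [6] in three ways.

(1) Convergence holds for every continuous convex function on a normed space that is bounded above on the feasible set, and the steps may be inexact with $\sum\eta_k=\infty$.

(2) When $\Lambda<\infty$, in particular when a solution exists, exact runs satisfy the superlinear bound (4.4). The first inequality there is sharp for every $k$, and Corollary 5.2 describes all infinite sequences of values that can occur.

(3) For strongly convex functions on $\mathbb R^n$ and almost every translate of a compact set, exact runs converge faster than quadratically. With a locally Lipschitz Hessian the order is at least four, and four cannot be improved. The same upper bounds hold in the control problem (7.1) for almost every initial state.
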